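# Heterogeneity and the Limits of Robust Estimation in Gaussian Panel Autoregressions with Factor Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avarucci and Zaffaroni (2019) remove the bias that latent factors cause in heterogeneous panel regressions by weighting with an unrestricted $T\times T$ residual covariance matrix. They state that the method extends to dynamic panels. We show that it does not. In stable panel autoregressions with Gaussian white-noise idiosyncratic errors and factors that bias OLS upwards, feasible GLS and any fixed number of its iterations are inconsistent as $T/N\to0$ and $(\log N)/T\to0$.

We then find what any estimator can achieve in a stable panel autoregression whose error vectors are independent and Gaussian with a common unknown covariance matrix. That matrix is the sum of $M$ factors, weak or strong, and an arbitrary well-conditioned part. Let $\delta$ be the cross-sectional standard deviation of the autoregressive coefficients. If $M\log T\le c\sqrt T$ and $N\ge M\sqrt T$, the minimax rate for one unit's coefficient is
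$$\min\Big\{1,\ \frac1{\sqrt T}+\frac1{\delta\sqrt{NT}}+\frac1{\delta^2T\sqrt N}\Big\}.$$
For $N\ge T$, the $\sqrt T$ rate therefore survives exactly when $\delta$ is at least of order $(NT)^{-1/4}$. An explicit estimator attains the bound without knowing $\delta$.

## 1 Introduction

This paper asks how far estimation that is agnostic about the error covariance matrix can be carried from static to dynamic panels with heterogeneous coefficients and latent factors.

Avarucci and Zaffaroni (2019), henceforth AZ, run OLS unit by unit, form the $T\times T$ cross-sectional covariance matrix of the residuals, and use its inverse as a GLS weight. They show for static regressions that the result is consistent when $T/N\to0$, although OLS is not. Neither the factors nor the serial correlation need be modelled. Their Section 6.2 states, without proof, that the estimator also works with a lagged dependent variable if the idiosyncratic errors are i.i.d. over time. (We refer throughout to the 2019 version; a revision appeared in 2023.)

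We first show that this statement is false. Let $y_{it}=f_t+\varepsilon_{it}$, where the $\varepsilon_{it}$ are i.i.d. standard normal and $f_t$ is an AR(1) with coefficient $1/2$ and variance one. The coefficient on $y_{i,t-1}$ is zero. With $N=T^2$, say, OLS converges to $1/4$, and so do feasible GLS and each of its iterates. Inconsistency persists for any configuration of stable coefficients, as long as the factors bias OLS upwards.

Behind the example is a failure of identification. If all units have the same autoregressive coefficient, a change in it can be offset by filtering the errors, and an unrestricted covariance matrix absorbs the filter. If the coefficients differ, no single filter offsets a change in all of them. Heterogeneity thus separates state dependence from common serial correlation.

Our main result measures how much heterogeneity is needed. It concerns panel autoregressions without further regressors, with independent Gaussian units sharing one covariance matrix. For $N\ge T$ and a fixed number of factors there are three regimes:

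| Dispersion $\delta$ of the coefficients | Best possible error |
|---|---|
| $\delta\lesssim (NT^2)^{-1/4}$ | bounded away from zero |
| $(NT^2)^{-1/4}\ll\delta\ll(NT)^{-1/4}$ | $1/(\delta^2T\sqrt N)$ |
| $\delta\gtrsim(NT)^{-1/4}$ | $1/\sqrt T$ |

When $N\gg T$, the second threshold is far below $T^{-1/2}$. Differences too small to detect between any two units can then deliver $\sqrt T$-consistency for every unit.

The paper relates to two strands of literature.

The first concerns GLS with lagged dependent variables. Unrestricted intertemporal weighting goes back to Kiefer (1980). It is classical that the first step matters when regressors are predetermined (Maddala 1971; Betancourt and Kelejian 1981), and that partial adjustment is easily confused with serial correlation (Griliches 1967). These results do not settle AZ's claim, since AZ's point is that an inconsistent first step is harmless when the inconsistency comes from factors.

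The second concerns dynamic panels. Chudik and Pesaran (2015), Moon and Weidner (2017) and Pesaran and Yang (2023) assume serially uncorrelated idiosyncratic errors. Norkutė, Sarafidis, Yamagata and Cui (2021) draw instruments from exogenous regressors. Hayakawa and Yamagata (2026) allow moving-average errors, with common coefficients and fixed $T$. Our estimator needs neither white noise nor exogenous regressors, and allows arbitrary common serial correlation and heteroskedasticity over time, subject to eigenvalue bounds. We know of no earlier estimator or lower bound for this setting.

Identification from diversity has precedents in Rigobon (2003) and in blind channel identification (Xu, Liu, Tong and Kailath 1995). In the latter the channels receive the same input, whereas our units share only a covariance matrix. The last term of our rate has the form familiar from many weak instruments (Chao and Swanson 2005; Mikusheva and Sun 2022), with $NT\delta^2$ as concentration parameter.

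Section 2 gives the model and Section 3 the results. Section 4 explains the main arguments, Section 5 discusses the assumptions, and Section 6 concludes. Appendix A states the lemmas, Appendix B proves the theorems, and Appendix C proves the lemmas.

**Notation.** The Frobenius, spectral and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{sp}$ and $\|\cdot\|_*$. A prime denotes transposition without conjugation, and $c,C$ are positive constants that may change between occurrences. The $T\times T$ lag matrix $L$ has ones on its first subdiagonal. Put
$$J=\tfrac12(L+L'),\qquad A_z=(I-zL)^{-1},\qquad x=\cos\omega,\qquad \psi_z=\frac1{1+z^2-2zx}.$$
We write $\int g$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}g\,d\omega$. The Toeplitz matrix $\mathcal T(g)$ has $(s,t)$ entry $\int g\,e^{-\mathrm i(s-t)\omega}$, so $\|\mathcal T(g)\|_{sp}\le\sup|g|$. To *clip* a number to an interval is to replace it by the nearest point of that interval.

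## 2 Model: definitions and assumptions

We observe $T$-vectors $y_1,\dots,y_N$, started from $y_{i0}=0$, that satisfy
$$y_i=\rho_iLy_i+u_i,\qquad u_i=Fb_i+\varepsilon_i. \tag{1}$$
The $T\times M$ matrix $F$ has rows $f_t'$ and is unobserved. Equivalently, $y_i=A_{\rho_i}u_i$.

**Assumption 2.1 (coefficients).** The $\rho_i$ are non-random and $|\rho_i|\le\rho_*$ for a known $\rho_*\in(0,1)$.

Their variance is
$$\delta_N^2=N^{-1}\sum_i(\rho_i-\bar\rho)^2=N^{-2}\sum_{i<j}(\rho_i-\rho_j)^2 .$$

We use two alternative specifications of the errors. The first serves for the negative result on GLS.

**Assumption 2.2 (white noise and persistent factors).** The $\varepsilon_{it}$ are i.i.d. $\mathcal N(0,1)$. The process $f_t$ is independent of them, has fixed dimension, and is stationary and ergodic with mean zero and finite variance. The $b_i$ are non-random and uniformly bounded. For some $c>0$ and all $i$,
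$$\sum_{k\ge1}\rho_i^{k-1}\operatorname{cov}(b_i'f_t,b_i'f_{t-k})\ge c. \tag{2}$$

**Remark 2.1.** Condition (2) says that OLS is biased upwards. It holds for independent AR(1) factors with positive coefficients if $\inf_i\|b_i\|>0$.

The second specification is the model for which a common GLS weight is exactly right.

**Assumption 2.3 (common unknown covariance).** The vectors $b_i\sim\mathcal N(0,I_M)$ and $\varepsilon_i\sim\mathcal N(0,\Xi)$ are all independent. The matrices $F$ and $\Xi$ are non-random. For a constant $\kappa$, $\|F\|^2\le\kappa T$ and the eigenvalues of $\Xi$ lie in $[1/\kappa,\kappa]$.

**Remark 2.2.** The factors may be strong, weak or absent, and $\Xi$ need not be Toeplitz, banded or sparse. A random individual effect is a constant column of $F$.

Under Assumption 2.3 define
$$\nu(\omega)=\frac1T\sum_{s,t}\Xi_{st}\cos((s-t)\omega),\qquad \nu_k=\int x^k\nu,\qquad \lambda=\frac{\nu_1}{\nu_0}=\frac{\operatorname{tr}J\Xi}{\operatorname{tr}\Xi}.$$
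The averaged spectrum $\nu$ lies in $[1/\kappa,\kappa]$, and $\lambda$ is the average first-order autocorrelation of the idiosyncratic errors.

## 3 Estimators: definitions, lower bounds and asymptotics

Given preliminary values $r_1,\dots,r_N$, one GLS step computes
$$\hat u_j=y_j-r_jLy_j,\qquad \hat S=\frac1N\sum_j\hat u_j\hat u_j',\qquad r_i^+=\frac{(Ly_i)'\hat S^{-1}y_i}{(Ly_i)'\hat S^{-1}Ly_i}. \tag{3}$$
If $\hat S$ is singular, the preliminary values are kept.

Fix $r_*\in(\rho_*,1)$. Let $\hat\rho_i^{(0)}$ be OLS, and obtain $\hat\rho_i^{(h+1)}$ from (3) with $r_j$ equal to $\hat\rho_j^{(h)}$ clipped to $[-r_*,r_*]$.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, with $T\to\infty$, $T/N\to0$ and $(\log N)/T\to0$. Let $r_*$ be sufficiently close to one. Then, with probability tending to one, no OLS estimate is clipped, so that $\hat\rho_i^{(1)}$ is AZ's estimator. Moreover:*

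*(i) For each fixed $h\ge0$ there is $c_h>0$ such that*
$$N^{-1}\#\{i:\hat\rho_i^{(h)}\ge\rho_i+c_h\}\xrightarrow{p}1.$$

*(ii) If $\rho_i$ and $b_i$ do not depend on $i$, every $\hat\rho_i^{(h)}$ has the same probability limit as OLS.*

*(iii) Let instead $y_i=\beta X_i+F+\varepsilon_i$, for any fixed $\beta$. Here $f_t$ is a scalar Gaussian AR(1) with coefficient $1/2$ and variance one, and the $X_i\sim\mathcal N(0,I_T)$ are independent of each other and of everything else. In the regression of $y_i$ on $(Ly_i,X_i)$, AZ's estimator stays at a positive distance from the true value $(0,\beta)$ with probability tending to one.*

**Remark 3.1.** Part (iii) has one strong factor, a relevant exogenous regressor when $\beta\ne0$, and i.i.d. idiosyncratic errors. It permits $T^3/N^2\to0$. It is therefore a counterexample to the statement in AZ's Section 6.2. Their static theorems are not affected.

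We now turn to arbitrary estimators. Fix $\kappa\ge2$, and let $\mathcal P(\delta)$ be the set of parameters satisfying Assumptions 2.1 and 2.3 with $\delta_N\ge\delta$. Put
$$\mathcal R(\delta)=\min\Big\{1,\ \frac1{\sqrt T}+\frac1{\delta\sqrt{NT}}+\frac1{\delta^2T\sqrt N}\Big\},\qquad \mathcal R(0)=1.$$
In the rest of this section, constants depend only on $\rho_*$ and $\kappa$.

**Theorem 3.2.** *For every even $N$, every $T$ and $M$, every $0\le\delta\le\rho_*/2$ and every estimator $\hat\rho_1$,*
$$\sup_{\mathcal P(\delta)}\mathbb P\big(|\hat\rho_1-\rho_1|\ge c\,\mathcal R(\delta)\big)\ge\tfrac14 .$$
*More precisely, fix any $(F_0,\Xi_0)$ satisfying Assumption 2.3 with constant $\kappa/2$. The supremum may be restricted to $F=\Theta F_0$ and $\Xi=\Theta\Xi_0\Theta'$, where $\Theta$ is lower triangular Toeplitz and $\|\Theta-I\|_{sp}\le1/4$.*

**Remark 3.2.** Knowing the number of factors, or that they are strong, does not help. For $\Xi_0=I$, the proof uses only idiosyncratic errors that are moving averages with geometrically decaying coefficients.

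The estimator that attains the bound has three steps and one tuning integer $d$.

*Step 1 (factors).* Split the units in advance into groups $I_1,I_2,I_3$ whose sizes differ by at most one. With $\varrho=(1+\rho_*)/2$, set
$$\hat C_\ell=\frac1{|I_\ell|}\sum_{j\in I_\ell}\sum_{a=0}^2\sum_{k\ge0}\varrho^k\,(J^aL^ky_j)(J^aL^ky_j)' .$$
Let $Q_\ell$ be the orthogonal projector that removes the $d$ leading eigenvectors of $\hat C_\ell$. For $Q=Q_\ell$ and a vector $y$, define
$$\hat m(y)=(\hat m_0,\dots,\hat m_3)=T^{-1}\big(y'Qy,\ y'QJy,\ y'JQJy,\ y'JQJ^2y\big).$$

*Step 2 (common serial correlation).* For a 4-vector $m$, define the cross product
$$n(m)=(m_0,m_1,m_2)\times(m_1,m_2,m_3).$$
Let $U(m,\tilde m)$ and $V(m,\tilde m)$ be the first two coordinates of $n(m)\times n(\tilde m)$.

For each $\ell$ and each pair $i<j$ outside $I_\ell$, evaluate these functions twice, using $Q_\ell$. At $(\hat m(y_i),\hat m(y_j))$ they give $\hat U,\hat V$. At $(\hat m(y^+),\hat m(y^-))$, where $y^\pm=(y_i\pm y_j)/\sqrt2$, they give $U^\circ,V^\circ$. Summing over all such $(\ell,i,j)$, put
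$$\tilde\lambda=\frac{\sum(\hat U\hat V-U^\circ V^\circ)}{\sum(\hat U^2-U^{\circ2})},\quad\text{clipped to }[-1,1]. \tag{4}$$

*Step 3 (coefficients).* Compute $\hat m_i=\hat m(y_i)$ with the first $Q_\ell$ for which $i\notin I_\ell$. Let $\tilde\rho_i\in[-\varrho,\varrho]$ solve
$$\frac{2\tilde\rho_i}{1+\tilde\rho_i^2}=\frac{\hat m_{i1}-\tilde\lambda\hat m_{i0}}{\hat m_{i2}-\tilde\lambda\hat m_{i1}}, \tag{5}$$
after clipping the right side to the range of the left. Ratios with zero denominator are set to zero.

For inference, put $\tilde u_j=y_j-\tilde\rho_jLy_j$ and
$$\tilde g_i=2(\hat m_{i2}-\tilde\lambda\hat m_{i1})\frac{1-\tilde\rho_i^2}{1+\tilde\rho_i^2}.$$
Let $\tilde v$ be the average of $2T^{-1}\{\tilde u_j'Q_1(J-\tilde\lambda I)Q_1\tilde u_k\}^2$ over pairs $j<k$ outside $I_1$.

**Theorem 3.3.** *Let Assumptions 2.1 and 2.3 hold. For a sufficiently large constant $C_0$, suppose that*
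$$T\ge2,\qquad C_0M\log T\le d\le\sqrt T,\qquad N\ge\max(3,M\sqrt T). \tag{6}$$

*(i) Then $\max_i\mathbb E(\tilde\rho_i-\rho_i)^2\le C\,\mathcal R(\delta_N)^2$.*

*(ii) Suppose also that $T\to\infty$, $d/\sqrt T\to0$, $M\sqrt T/N\to0$, $N\delta_N^2\to\infty$ and $NT\delta_N^4\to\infty$. Then, for each $i$,*
$$\sqrt{T/\tilde v}\;\tilde g_i(\tilde\rho_i-\rho_i)\xrightarrow{d}\mathcal N(0,1).$$

**Corollary 3.4.** *Let $N$ be even, $\delta\le\rho_*/2$, and let (6) hold for some $d$. The minimax root mean squared error for $\rho_1$ over $\mathcal P(\delta)$ is of exact order $\mathcal R(\delta)$. If also $N\ge T\to\infty$, uniform consistency is possible if and only if $NT^2\delta^4\to\infty$. The rate $T^{-1/2}$ is then attainable if and only if $\liminf NT\delta^4>0$.*

The corollary follows from Theorems 3.2 and 3.3. For $N\ge T$, the term $1/(\delta\sqrt{NT})$ is at most the geometric mean of the other two terms in the sum.

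**Remark 3.3.** For any fixed $M$, the choice $d=\lfloor T^{1/3}\rfloor$ eventually meets the conditions on $d$. The panel may have $N<T$, where $\hat S$ cannot be inverted.

## 4 Technical contributions

The failure of GLS can be seen in an exact identity. If all $r_j$ equal $r$, then $Ly_i=LA_r\hat u_i$, and so
$$\sum_i(Ly_i)'\hat S^{-1}\hat u_i=N\operatorname{tr}(LA_r)=0 .$$
The GLS normal equations hold on average at every common value, right or wrong. For unequal values we show that a GLS step lands between the old estimate and a reweighted autocorrelation (Lemma A.3). An upward bias tilts the weights towards low frequencies, which passes the bias on.

For the lower bound, we give the units coefficients $r\pm\delta$ with random signs, and let the common error filter move with $r$. The first-order effect of $r$ is then proportional to the unobserved sign. When $T\delta^2\le1$ the sign is hard to infer, and the information per unit is at most of order $T^2\delta^4$ rather than $T\delta^2$ (Lemma A.6).

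Identification comes from geometry. The population vector $n(m)$ of every unit is orthogonal to $(\nu_0,\nu_1,\nu_2)$. Lemma A.4 shows that two units with different coefficients always have non-parallel vectors. Their cross product therefore reveals $\lambda$.

Estimation noise adds a term of order $1/T$ to $\hat U^2$, which can swamp a signal of order $\delta^2$. The rotated pair $(y^+,y^-)$ corrects this, in the spirit of a jackknife. Its members have equal covariance matrices, so it carries no signal. When $\rho_i=\rho_j$, it has exactly the law of the original pair, by the rotation invariance of Gaussian vectors. The corrected bias thus vanishes on the diagonal. By symmetry and analyticity it is a small multiple of $(\rho_i-\rho_j)^2$, so it stays small relative to the signal however large $N$ is.

Step 1 adapts two known devices: using too many principal components (Moon and Weidner 2015), and adding lags to capture filtered factors (Chudik and Pesaran 2015).

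## 5 Discussion and generalizations

### 5.1 Fixed loadings and non-Gaussian errors

The sharp rate uses Gaussian, identically distributed errors. Neither property is needed for $\sqrt T$-consistency when $\delta_N$ stays away from zero.

**Proposition 5.1.** *Let Assumption 2.1, condition (6), and the bounds on $F$ and $\Xi$ in Assumption 2.3 hold. Let the $b_i$ be non-random, with $\|b_i\|\le\kappa$ and $|I_\ell|^{-1}\sum_{j\in I_\ell}b_jb_j'\ge I_M/\kappa$ for each $\ell$. Let $\varepsilon_i=\sigma_i\Phi\eta_i$, where $\Phi\Phi'=\Xi$ and $\sigma_i\in[1/\kappa,\kappa]$ are non-random. Let all entries of the $\eta_i$ be independent and uniformly sub-Gaussian, with mean zero and variance one. Then*
$$\max_i\mathbb E(\tilde\rho_i-\rho_i)^2\le C/(T\delta_N^2).$$

Conditionally on $F$, this applies to those designs of Theorem 3.1(i) that meet the rank condition on the loadings. If their dispersion is bounded below, $\tilde\rho_i$ is $\sqrt T$-consistent while every fixed GLS iterate is inconsistent.

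### 5.2 White noise with an unbounded number of factors

Write $\Xi=\kappa^{-1}I+F_1F_1'$. This represents each law in $\mathcal P(\delta)$ as one with i.i.d. idiosyncratic errors and at most $T$ factors. Theorem 3.2 therefore also applies to a researcher who assumes white noise but places no bound on the number of weak factors. It does not apply when white noise and a fixed $M$ are both imposed, as in Chudik and Pesaran (2015).

### 5.3 Unit-specific serial correlation and regressors

Some common structure in the errors is indispensable. If $F=0$ and $\varepsilon_i=A_{\phi_i}\eta_i$ with unrestricted $\phi_i$, exchanging $\rho_i$ and $\phi_i$ leaves the data unchanged.

Theorem 3.2 extends to any model with further regressors that contains the case of zero coefficients and regressors independent of the errors. We have not extended Theorem 3.3 to such models.

## 6 Concluding remarks

An unrestricted residual covariance matrix removes factor bias in static panels, but it absorbs part of the signal in dynamic ones. In the Gaussian panel autoregression with a common unknown covariance matrix, what remains is governed by the dispersion of the coefficients. Under (6) we have found the exact rate. The efficiency constant, and the behaviour of GLS with a growing number of iterations, are not determined here.

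# Appendices

We use three standard facts. In the first two, $\eta$ and the $\eta_j$ have independent, uniformly sub-Gaussian entries with mean zero and variance one.

**(F1)** The Hanson–Wright inequality (Vershynin 2018, Theorem 6.2.1) states that
$$\mathbb P(|\eta'G\eta-\operatorname{tr}G|>t)\le2\exp\{-c\min(t^2/\|G\|^2,\ t/\|G\|_{sp})\}.$$
Hence $\eta'G\eta-\operatorname{tr}G$ and $\|G\eta\|$ have $L^p$ norms at most $C_p\|G\|$.

**(F2)** Let $\xi_j=G_j\eta_j\in\mathbb R^m$, $j\le n$, be independent, with $\|G_j\|_{sp}\le C$. With probability at least $1-2e^{-t}$,
$$\Big\|\frac1n\sum_j(\xi_j\xi_j'-G_jG_j')\Big\|_{sp}\le C\Big(\sqrt{\frac{m+t}n}+\frac{m+t}n\Big).$$
This is (F1) applied on a $1/4$-net of the unit sphere.

**(F3)** A $K$-Lipschitz function of a standard Gaussian vector exceeds its median by $t$ with probability at most $e^{-t^2/(2K^2)}$ (Ledoux 2001).

## A Central lemmas

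**Lemma A.1.** *(i) For complex $|z|\le\varrho$ and $0\le k\le3$, $\|A_z'J^kA_z-\mathcal T(x^k\psi_z)\|_*\le C$.*

*(ii) Uniformly over $g,\tilde g$ in a bounded equicontinuous family of periodic functions, $\|\mathcal T(g)\mathcal T(\tilde g)-\mathcal T(g\tilde g)\|_*=o(T)$.*

**Lemma A.2.** *Let $\hat u_i=y_i-Z_i\theta_i$, for any $\theta_i$ and any $Z_i$ of full column rank. Suppose $\hat S=N^{-1}\sum\hat u_i\hat u_i'>0$, and let $\theta_i^+$ be the GLS estimate with weight $\hat S^{-1}$. Let $Q$ be an orthogonal projector of rank $T-q$, and let $W$ be the Moore–Penrose inverse of $Q\hat SQ$. Then*
$$\frac1N\sum_i\big[(\theta_i-\theta_i^+)'Z_i'W(y_i-Z_i\theta_i^+)\big]_+\le\frac q4 .$$

**Lemma A.3.** *Under the conditions of Theorem 3.1, let the $r_j\in[-r_*,r_*]$ in (3) be arbitrary functions of the data. Put*
$$\chi=\frac1N\sum_j\frac{\psi_{\rho_j}}{\psi_{r_j}},\qquad R_i=\frac{\int x\psi_{\rho_i}/\chi}{\int\psi_{\rho_i}/\chi}.$$
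*For every $\epsilon>0$, all but $o_p(N)$ of the $r_i^+$ lie within $\epsilon$ of the segment joining $r_i$ and $R_i$.*

**Lemma A.4.** *Let $m_k(z)=\int x^k\psi_z\nu$ for $0\le k\le3$. For complex $|z|,|w|<1$,*
$$n(m(z))\times n(m(w))=2(w-z)(1-zw)\det\Big[\int x^{k+l}\psi_z\psi_w\nu\Big]_{k,l=0}^2\,(\nu_0,\nu_1,\nu_2). \tag{7}$$
*In particular $V=\lambda U$ at $(m(z),m(w))$. For real $z,w\in[-\rho_*,\rho_*]$, we have $c|z-w|\le|U|\le C|z-w|$ and*
$$m_2(z)-\lambda m_1(z)\ge c,\qquad \frac{m_1(z)-\lambda m_0(z)}{m_2(z)-\lambda m_1(z)}=\frac{2z}{1+z^2}. \tag{8}$$

**Lemma A.5.** *Assume the conditions of Theorem 3.3(i) or of Proposition 5.1, and put $\tau=1+T/N$. There is an event $E_\ell$, determined by the variables of group $I_\ell$, with $\mathbb P(E_\ell^c)\le Ce^{-c\sqrt T}$, on which*
$$\|Q_\ell J^aL^kF\|^2\le CM\tau\varrho^{-k}\qquad(0\le a\le2,\ k\ge0).$$
*Consequently $\|Q_\ell J^aL^kA_zF\|^2\le CM\tau$ on $E_\ell$, for $k\in\{0,1\}$ and all complex $|z|\le\varrho$.*

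**Lemma A.6.** *Take $(F_0,\Xi_0)$ as in Theorem 3.2 and put $S_0=F_0F_0'+\Xi_0$. For $0\le r,\delta\le\rho_*/2$, define, as power series in $L$,*
$$G_r=\{(I-(r+\delta)L)(I-(r-\delta)L)\}^{1/2},\qquad\Theta_r=G_rG_0^{-1}.$$
*Consider two units with independent $\mathcal N(0,\Theta_rS_0\Theta_r')$ errors and coefficients $(r+s\delta,\ r-s\delta)$, where $s$ is an independent, unobserved, fair random sign. The Fisher information about $r$ in this pair is at most $C\min(T\delta^2,T^2\delta^4)$.*

## B Proofs of the main results

### B.1 Proof of Theorem 3.1

We condition on a path of $f_t$ along which all sample autocovariances converge. Almost every path has this property.

Let $r_i^0$ be the first autocorrelation of the stationary solution of (1), and $s_i^2\le C$ its variance. Expand $y_i=A_{\rho_i}(Fb_i+\varepsilon_i)$ in $y_i'Ly_i/T$ and $\|Ly_i\|^2/T$. The factor terms converge uniformly in $i$, by truncating the geometric series. The other terms concentrate uniformly, by (F1), Gaussian tail bounds and $\log N=o(T)$. Thus
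$$\max_i|\hat\rho_i^{(0)}-r_i^0|\xrightarrow{p}0 .$$
The difference $r_i^0-\rho_i$ equals the left side of (2) divided by $s_i^2$. Also $1-(r_i^0)^2\ge1/s_i^2$, since $\varepsilon_{it}$ cannot be predicted. This proves the claim about clipping, and (i) for $h=0$.

*Part (i).* Assume (i) for $h$. The clipped values satisfy $r_j\ge\rho_j+\epsilon$ for all but $o_p(N)$ units, where $\epsilon=\min(c_h,r_*-\rho_*)$. Now
$$\frac{d}{dx}\frac{\psi_\rho}{\psi_r}=-2(r-\rho)(1-r\rho)\psi_\rho^2 ,$$
and $c\le\chi\le C$. So, with probability tending to one, $1/\chi$ has derivative at least $c\epsilon$ on $x\in[-1,1]$. Since $\int(x-\rho)\psi_\rho=0$,
$$R_i-\rho_i=\frac{\int(x-\rho_i)\{1/\chi(x)-1/\chi(\rho_i)\}\psi_{\rho_i}}{\int\psi_{\rho_i}/\chi}\ge c\epsilon\quad\text{for all }i.$$
Both ends of the segment in Lemma A.3 therefore exceed $\rho_i$ by a constant, for all but $o_p(N)$ units. This gives (i) for $h+1$.

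*Part (ii).* Here $r_i^0=r^0$ for all $i$. If $N^{-1}\sum|r_j-r^0|\to_p0$, then $\chi\to_p\psi_\rho/\psi_{r^0}$ uniformly, and
$$R_i\xrightarrow{p}\frac{\int x\psi_{r^0}}{\int\psi_{r^0}}=r^0 .$$
By Lemma A.3 and induction, all but $o_p(N)$ of the $\hat\rho_i^{(h)}$ lie in any given neighbourhood of $r^0$. The units are exchangeable, so each $\hat\rho_i^{(h)}\to_pr^0$.

*Part (iii).* Put $Z_i=(Ly_i,X_i)$ and $\xi_i=\beta X_i+\varepsilon_i$. As above, OLS converges uniformly in $i$ to $(r,\beta)$, with $r=1/(4+2\beta^2)$. If $\hat S$ is singular, OLS is kept and the claim holds, so suppose $\hat S>0$.

Let $Q$ remove $F$ and $LF$. Then $Q\hat u_j$ equals $Q(\varepsilon_j-rL\xi_j)$ plus multiples of $QL\xi_j$ and $QX_j$ whose coefficients are uniformly $o_p(1)$. By (F2),
$$\big\|Q\hat SQ-Q\{(I-rL)(I-rL)'+r^2\beta^2LL'\}Q\big\|_{sp}=o_p(1).$$
The matrix in braces has eigenvalues in $[c,C]$. It differs in one entry from $\mathcal T(\chi)$, where now $\chi=1+r^2(1+\beta^2)-2rx$.

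The arguments for (14) and (15) in Appendix C therefore apply. With exchangeability they give
$$T^{-1}Z_i'Wu_i\xrightarrow{p}(\phi,0)',\qquad \phi=\int x/\chi>0,$$
and $\|T^{-1}Z_i'WZ_i\|\le C$ with probability tending to one.

Let $e_i^0$ and $e_i$ be the OLS and GLS errors, so that $e_i^0\to_p(r,0)'$. Lemma A.2 and exchangeability give
$$(e_i^0-e_i)'\,T^{-1}(Z_i'Wu_i-Z_i'WZ_ie_i)\le o_p(1).$$
When $\|e_i\|$ is below a small constant, the left side is at least $r\phi/2-o_p(1)$. That event must therefore have vanishing probability. ∎

### B.2 Proof of Theorem 3.2

We use Le Cam's method with two priors (Tsybakov 2009, Chapter 2). Divide the units into $N/2$ independent pairs, each distributed as in Lemma A.6, and let $p_r$ be the joint density. Every realization of the signs has $\delta_N=\delta$.

The symbol of $\Theta_r$ has a bounded derivative in $r$, so $\|\Theta_r-I\|_{sp}\le Cr$. For $r$ below a small constant this is at most $1/4$. Then $(\Theta_rF_0,\Theta_r\Xi_0\Theta_r')$ satisfies Assumption 2.3 with constant $\kappa$.

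Put $\gamma=\delta\sqrt T$. The derivative of $\sqrt{p_r}$ has $L^2$ norm equal to half the square root of the information. The total variation distance between $p_0$ and $p_r$ is therefore at most
$$\|\sqrt{p_r}-\sqrt{p_0}\|_{L^2}\le Cr\sqrt N\min(\gamma,\gamma^2).$$
This is at most $1/2$ whenever
$$r\le t:=c\min\Big\{1,\ \frac1{\sqrt N\min(\gamma,\gamma^2)}\Big\}.$$

The possible values of $\rho_1$ under the two priors are $\{\pm\delta\}$ and $\{r\pm\delta\}$. These sets are at distance $\min(r,|r-2\delta|)$. Choose $r=t$ if $|t-2\delta|\ge t/3$, and $r=t/3$ otherwise. In both cases the distance is at least $t/3$. So every estimator errs by at least $t/6$, with probability at least $1/4$, under one of the priors.

For the term $T^{-1/2}$, fix $(F_0,\Xi_0)$ and the coefficients $(\delta,-\delta,\dots,\delta,-\delta)$. Raise $\rho_1$ by $t'=cT^{-1/2}$, which does not reduce $\delta_N$. Since $\det A_\rho=1$ and $\operatorname{tr}LA_\delta=0$, the Kullback–Leibler divergence is
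$$\tfrac12t'^2\|S_0^{-1/2}LA_\delta S_0^{1/2}\|^2\le Ct'^2\operatorname{tr}S_0\le Ct'^2T.$$
For small $c$, Pinsker's inequality bounds the total variation distance by $1/2$. Every estimator then errs by $t'/2$ with probability at least $1/4$ at one of the two points. Finally, $\max(t,t')\ge c\mathcal R(\delta)$. ∎

### B.3 Proof of Theorem 3.3

The estimator is bounded, so we may assume that $T$ is large and $\delta_N>0$. Put $\zeta=(1+d+M\tau)/T$. By (6), $\zeta\le CT^{-1/2}$.

Fix $\ell$, and condition on group $I_\ell$ and on $E_\ell$. Then $Q=Q_\ell$ is fixed, and the errors of the other units keep their law.

*Sample moments.* For complex $|z|\le\varrho$, write $A_zu_i=A_z(F,\Xi^{1/2})\eta$ with $\eta$ standard normal. Consider the two blocks of $QJ^aA_z(F,\Xi^{1/2})$. The first has squared Frobenius norm at most $CM\tau\le C\sqrt T$, by Lemma A.5. The second has bounded spectral norm.

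Hence $\hat m_k(A_zu_i)$ is a quadratic form in $\eta$ whose matrix has Frobenius norm at most $CT^{-1/2}$. Its mean is
$$T^{-1}\operatorname{tr}(A_z'J^kA_z\Xi)+O\big((d+M\tau)/T\big).$$
By Lemma A.1(i) and the identity $T^{-1}\operatorname{tr}(\mathcal T(g)\Xi)=\int g\nu$, this equals $m_k(z)+O(\zeta)$. Applying (F1) to real and imaginary parts gives
$$\|\mathbb E\hat m(A_zu_i)-m(z)\|\le C\zeta,\qquad\|\hat m(A_zu_i)-m(z)\|_{L^p}\le C_pT^{-1/2}. \tag{9}$$
The same argument gives (9) for $(A_zu_i\pm A_wu_j)/\sqrt2$, with centre $\bar m=\{m(z)+m(w)\}/2$ for both signs.

*Bias of one pair.* Compute the statistics of Step 2 from $(A_zu_i,A_wu_j)$, for complex $|z|,|w|\le\varrho$. Define
$$D=\hat U^2-U^{\circ2}-U(m(z),m(w))^2,\qquad H=\hat U(\hat V-\lambda\hat U)-U^\circ(V^\circ-\lambda U^\circ).$$
Both are polynomials in the four vectors of sample moments. Both vanish at $(m(z),m(w),\bar m,\bar m)$, by Lemma A.4 and the antisymmetry of the cross product. Taylor expansion and (9) give
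$$|\mathbb ED|+|\mathbb EH|\le C(\zeta+T^{-1})\le C\zeta .$$

As functions of $(z,w)$, the two expectations have three further properties.

- They are holomorphic.
- They are symmetric. Exchanging the units reverses the signs of $\hat U$, $\hat V$ and $y^-$, and $\hat m$ is even.
- They vanish for $z=w$, because $\big((u_i+u_j)/\sqrt2,\ (u_i-u_j)/\sqrt2\big)$ has the law of $(u_i,u_j)$.

Cauchy's estimates bound their second derivatives by $C\zeta$ on $[-\rho_*,\rho_*]^2$. Along a line $(a+t,a-t)$ they are even in $t$ and vanish at zero. So at $(z,w)=(\rho_i,\rho_j)$, with $\Delta_{ij}=|\rho_i-\rho_j|$,
$$|\mathbb ED_{ij}|+|\mathbb EH_{ij}|\le C\zeta\Delta_{ij}^2 . \tag{10}$$

*Variance of one pair.* Let $U_{ij}=U(m(\rho_i),m(\rho_j))$. By (9), the variables $\hat U-U_{ij}$, $\hat V-\lambda\hat U$, $U^\circ$ and $V^\circ$ have $L^4$ norms at most $CT^{-1/2}$. Since $|U_{ij}|\le C\Delta_{ij}$,
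$$\|D_{ij}\|_{L^2}+\|H_{ij}\|_{L^2}\le C(\Delta_{ij}T^{-1/2}+T^{-1}). \tag{11}$$

*Summation.* Disjoint pairs are conditionally independent, and each pair meets at most $2N$ pairs. The variance of a sum over pairs is thus at most $2N$ times the sum of the variances. Recall that $\sum_{i<j}\Delta_{ij}^2=N^2\delta_N^2$. By (10) and (11), the sums of $D_{ij}$ and of $H_{ij}$ over pairs outside $I_\ell$ have conditional $L^2$ norms at most
$$C\{\zeta N^2\delta_N^2+N^{3/2}(\delta_NT^{-1/2}+T^{-1})\}.$$

Now sum over $\ell$ as well. Every pair lies outside at least one group, so Lemma A.4 gives $\mathcal U:=\sum U_{ij}^2\ge cN^2\delta_N^2$. Before clipping,
$$\tilde\lambda-\lambda=\frac{\sum H}{\mathcal U+\sum D}.$$
Treating the cases $|\sum D|\le\mathcal U/2$ and $|\sum D|>\mathcal U/2$ separately, we get
$$|\tilde\lambda-\lambda|\le4\big(|\textstyle\sum H|+|\sum D|\big)/\mathcal U .$$
Outside $E_1\cap E_2\cap E_3$ we use $|\tilde\lambda-\lambda|\le2$. Unconditionally, then,
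$$\|\tilde\lambda-\lambda\|_{L^2}\le C\Big(\zeta+\frac1{\delta_N\sqrt{NT}}+\frac1{\delta_N^2T\sqrt N}\Big). \tag{12}$$

*Part (i).* By (8), the map in (5) sends $(m(\rho_i),\lambda)$ to $\rho_i$. It is Lipschitz on a ball of fixed radius around that point, and bounded everywhere. Hence
$$|\tilde\rho_i-\rho_i|\le C\min\{1,\ \|\hat m_i-m(\rho_i)\|+|\tilde\lambda-\lambda|\}.$$
Now apply (9), (12) and the bound on $\mathbb P(E_\ell^c)$.

*Part (ii).* Here $\zeta=o(T^{-1/2})$, and (12) gives $\tilde\lambda-\lambda=o_p(T^{-1/2})$. Let $g_i\in[c,C]$ be $\tilde g_i$ evaluated at $(m(\rho_i),\lambda,\rho_i)$. Linearizing (5) gives
$$g_i(\tilde\rho_i-\rho_i)=(1+\rho_i^2)(\hat m_{i1}-\lambda\hat m_{i0})-2\rho_i(\hat m_{i2}-\lambda\hat m_{i1})+o_p(T^{-1/2}).$$
The block bounds above and Lemma A.1(i) show that
$$\hat m_{ik}=T^{-1}\varepsilon_i'\mathcal T(x^k\psi_{\rho_i})\varepsilon_i+O_p(\zeta).$$
Since $(1+\rho_i^2-2\rho_ix)\psi_{\rho_i}=1$,
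$$\sqrt T\,g_i(\tilde\rho_i-\rho_i)=T^{-1/2}\varepsilon_i'(J-\lambda I)\varepsilon_i+o_p(1).$$
The leading term has mean zero and variance
$$v=2T^{-1}\operatorname{tr}\{((J-\lambda I)\Xi)^2\}\in[c,C].$$
It is a sum of independent centred $\chi_1^2$ variables with weights $O(T^{-1/2})$, so Lyapunov's theorem applies.

Clearly $\tilde g_i-g_i\to_p0$. It remains to treat $\tilde v$. Condition on group $I_1$ and on $E_1$. By Lemma A.5 and (F1), the variables
$$T^{-1/2}(L^ay_j)'Q_1J^eQ_1L^by_k,\qquad a,b,e\in\{0,1\},\quad j\ne k\text{ outside }I_1,$$
are bounded in every $L^p$. The errors of $\tilde\lambda$ and $\tilde\rho_j$ are bounded and tend to zero in $L^2$, hence in every $L^p$, uniformly in $j$. Replacing these estimates by the true values therefore changes $\tilde v$ by $o_p(1)$.

The resulting average has conditional variance $O(1/N)$. Its conditional mean is $2T^{-1}\operatorname{tr}\{((J-\lambda I)Q_1SQ_1)^2\}$, where $S=FF'+\Xi$. This equals $v+o(1)$, because
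$$\|Q_1SQ_1-\Xi\|\le C(\sqrt d+M\tau)=o(\sqrt T).\qquad∎$$

### B.4 Proof of Proposition 5.1

On $E_\ell$, Lemma A.5 gives $\|Q_\ell J^aA_{\rho_i}Fb_i\|^2\le C\sqrt T$. With (F1), this yields the $L^p$ bound in (9) with centre $\sigma_i^2m(\rho_i)$. For both $y^+$ and $y^-$, the centre is the average of the two units' centres.

The scales multiply the population values of $U$ and $V$ by $\sigma_i^4\sigma_j^4$. With $U_{ij}$ rescaled accordingly, (11) and the lower bound on $\mathcal U$ still hold. Summing (11) by the triangle inequality, and using $\sum_{i<j}\Delta_{ij}\le N^2\delta_N$, gives
$$\|\tilde\lambda-\lambda\|_{L^2}\le C\min\Big\{1,\ \frac1{\delta_N\sqrt T}+\frac1{\delta_N^2T}\Big\}\le\frac{C}{\delta_N\sqrt T}.$$
The ratio in (5) is scale invariant, so the argument for Theorem 3.3(i) completes the proof. ∎

## C Proofs of the lemmas in Appendix A

**Proof of Lemma A.1.** Take a product of $n$ matrices, each equal to $L$ or $L'$. It agrees with the Toeplitz matrix of the product of their symbols, except in the first $n$ and last $n$ columns. The difference has nuclear norm at most $4n$. Summing over the series for $A_z'$ and $A_z$ gives (i). For (ii), approximate $g$ and $\tilde g$ uniformly by their Fejér polynomials. ∎

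**Proof of Lemma A.2.** The matrix $\hat S^{1/2}W\hat S^{1/2}$ is an orthogonal projector of rank $T-q$. Hence $W_1=\hat S^{-1}-W$ is positive semidefinite, and $N^{-1}\sum\hat u_i'W_1\hat u_i=q$.

Put $e=y_i-Z_i\theta_i^+$, so that $Z_i(\theta_i-\theta_i^+)=e-\hat u_i$. The normal equations give $(e-\hat u_i)'\hat S^{-1}e=0$. Therefore
$$(e-\hat u_i)'We=\hat u_i'W_1e-e'W_1e\le\tfrac14\hat u_i'W_1\hat u_i .$$
Averaging over $i$ proves the lemma. ∎

**Proof of Lemma A.3.** Condition on $F$ as in Section B.1. If $\hat S$ is singular there is nothing to prove.

Let $Q$ remove the columns of $L^kF$ for $0\le k\le\lceil C\log T\rceil$, so that $q=O(\log T)$. Put $\xi_j=A_{\rho_j}\varepsilon_j$. For large $C$, both $\|Q(y_j-\xi_j)\|$ and $\|QL(y_j-\xi_j)\|$ are at most $1/T$. Thus $\|Q(\hat S-\tilde S)Q\|_{sp}=o_p(1)$, where
$$\tilde S=N^{-1}\sum_j(I-r_jL)\xi_j\xi_j'(I-r_jL)' .$$
Since the $r_j$ depend on the data, we bound $\tilde S$ uniformly in them.

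*Eigenvalues.* Let $\Sigma=N^{-1}\sum A_{\rho_j}A_{\rho_j}'$. Then $I/4\le\Sigma\le CI$. Also $L\Sigma L'\le\Sigma$, because $L$ commutes with $A_{\rho_j}$. By (F2), $\|N^{-1}\sum\xi_j\xi_j'-\Sigma\|_{sp}=o_p(1)$. Minkowski's inequality gives, uniformly over unit vectors $v$,
$$(v'\tilde Sv)^{1/2}\ge(1-r_*)(v'\Sigma v)^{1/2}-o_p(1),$$
together with the corresponding upper bound. So the eigenvalues of $\tilde S$ lie in $[c,C]$, and $\|W\|_{sp}\le C$, with probability tending to one.

*Uniform approximation.* We claim that
$$\sup_{s\in[-1,1]^N}\Big\|\frac1N\sum_js_j(\xi_j\xi_j'-A_{\rho_j}A_{\rho_j}')\Big\|=O_p(1+T/\sqrt N)=o_p(\sqrt T). \tag{13}$$
By convexity it suffices to take $s\in\{\pm1\}^N$. For fixed $s$, the norm has second moment at most $CT^2/N$.

As a function of all the $\varepsilon_{jt}$, the norm is $CN^{-1/2}$-Lipschitz on the set $\{\|(\xi_1,\dots,\xi_N)\|_{sp}\le C\sqrt N\}$. This set does not depend on $s$, and its probability tends to one. Extend the function from this set to the whole space with the same Lipschitz constant. The extension has median at most $CT/\sqrt N$. By (F3), it exceeds its median by $t$ with probability at most $e^{-cNt^2}$. A union bound over the $2^N$ choices of $s$, with $t$ a large constant, proves (13).

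*The weight matrix.* Write $A\simeq B$ if $\|A-B\|_*=o_p(T)$, and recall that $\|\cdot\|_*\le\sqrt T\|\cdot\|$. Apply (13) with $s_j=1$, $r_j$ and $r_j^2$, and then apply Lemma A.1(ii). This gives $\tilde S\simeq\mathcal T(\chi)$.

The functions $\chi$ and $1/\chi$ range over bounded equicontinuous families. Since $q=o(T)$, $W=WQ$ and $W\hat SQ=Q$,
$$W\simeq W\mathcal T(\chi)Q\,\mathcal T(1/\chi)\simeq W\hat SQ\,\mathcal T(1/\chi)=Q\,\mathcal T(1/\chi)\simeq\mathcal T(1/\chi). \tag{14}$$

*The update.* For any matrix $G$ and vectors $a_i,e_i$, the singular value decomposition and the Cauchy–Schwarz inequality give
$$\frac1N\sum_i|a_i'Ge_i|\le\|G\|_*\Big\|\frac1N\sum_ia_ia_i'\Big\|_{sp}^{1/2}\Big\|\frac1N\sum_ie_ie_i'\Big\|_{sp}^{1/2}. \tag{15}$$
By (14) and (15), for $a\in\{0,1\}$ the forms $T^{-1}(Ly_i)'WL^ay_i$ and $T^{-1}(L\xi_i)'\mathcal T(1/\chi)L^a\xi_i$ have an average absolute difference of $o_p(1)$.

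The latter form equals $\int x^{1-a}\psi_{\rho_i}/\chi+o_p(1)$, uniformly in $i$. This follows from (F1), Lemma A.1(ii), $\log N=o(T)$, and a finite net for the family of functions $1/\chi$.

Put $\tilde R_i=(Ly_i)'Wy_i/(Ly_i)'WLy_i$. For all but $o_p(N)$ units, its denominator is at least $cT$ and $|\tilde R_i-R_i|\le\epsilon/2$. By Lemma A.2 and $q=o(T)$, all but $o_p(N)$ units also satisfy
$$(r_i-r_i^+)(\tilde R_i-r_i^+)\le\epsilon^2/4 .$$
This inequality places $r_i^+$ within $\epsilon/2$ of the segment joining $r_i$ and $\tilde R_i$. ∎

**Proof of Lemma A.4.** Put $\bar\nu=(\nu_0,\nu_1,\nu_2)$ and $\mu_z=(m_1(z),m_2(z),m_3(z))$. The definition of $\psi_z$ gives
$$(1+z^2)m_k(z)-2zm_{k+1}(z)=\nu_k\qquad(k=0,1,2). \tag{16}$$
Hence $n(m(z))=(\bar\nu\times\mu_z)/(1+z^2)$, and
$$n(m(z))\times n(m(w))=\frac{\det(\bar\nu,\mu_z,\mu_w)}{(1+z^2)(1+w^2)}\,\bar\nu .$$

The vectors $\bar\nu,\mu_z,\mu_w$ are the integrals of $(1,x,x^2)\psi_z\psi_w\nu$ against the three polynomials
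$$\frac1{\psi_z\psi_w},\qquad\frac x{\psi_w},\qquad\frac x{\psi_z}.$$
So $\det(\bar\nu,\mu_z,\mu_w)$ is the Hankel determinant in (7) times the determinant of the coefficients of these polynomials. The latter equals $2(1+z^2)(1+w^2)(w-z)(1-zw)$. This proves (7).

For real $z,w\in[-\rho_*,\rho_*]$, the weight $\psi_z\psi_w\nu$ lies in $[c,C]$. The Hankel matrix is then bounded above and below by constant multiples of the Gram matrix of $1,x,x^2$. This gives the bounds on $U$.

The equality in (8) follows from (16) with $k=0,1$. For the inequality, $\int(x-\lambda)\nu=0$, and $x\psi_z$ has derivative $(1+z^2)\psi_z^2\ge1/16$ in $x$. Therefore
$$m_2-\lambda m_1=\int(x-\lambda)x\psi_z\nu\ge\tfrac1{16}\int(x-\lambda)^2\nu\ge\frac1{32\kappa}.\qquad∎$$

**Proof of Lemma A.5.** We may assume that $M\ge1$ and $T$ is large. Let $\langle\cdot\rangle$ denote the average over $j\in I_\ell$, and put $\xi_j=A_{\rho_j}\varepsilon_j$. Define $E_\ell$ by
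$$cI\le\langle b_jb_j'\rangle\le CI,\qquad\|\langle\varepsilon_j\varepsilon_j'\rangle\|_{sp}+\|\langle\xi_j\xi_j'\rangle\|_{sp}\le C\tau .$$
Its probability is as stated, by (F2) and $N\ge M\sqrt T$.

Let $p=\lceil\log T/\log(1/\varrho)\rceil$, and take $C_0$ so large that $3Mp\le d$. Let $v$ be a unit vector orthogonal to the columns of $J^aL^kF$ for all $a\le2$ and $k<p$. Expanding $A_{\rho_j}$ gives, on $E_\ell$ and for all $k\ge0$,
$$\langle(v'J^aL^ky_j)^2\rangle\le C\tau+CT\rho_*^{2(p-k)_+}.$$
Since $\rho_*^2<\varrho$, summing with weights $\varrho^k$ yields
$$v'\hat C_\ell v\le C\tau+CT\varrho^p\le C\tau .$$
These vectors $v$ span a subspace of codimension at most $d$. The Courant–Fischer theorem therefore gives $\|Q_\ell\hat C_\ell Q_\ell\|_{sp}\le C\tau$.

Now let $v$ be a unit vector in the range of $Q_\ell$. Then $\langle(v'J^aL^ky_j)^2\rangle\le C\tau\varrho^{-k}$ for every $k$. Because $Fb_j=y_j-\rho_jLy_j-\varepsilon_j$,
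$$c\|v'J^aL^kF\|^2\le\langle(v'J^aL^kFb_j)^2\rangle\le C\tau\varrho^{-k}.$$
This bounds the spectral norm of a matrix with $M$ columns, and so proves the first claim. The second follows from $\sum_k\varrho^k\varrho^{-k/2}<\infty$. ∎

**Proof of Lemma A.6.** Define
$$a_r(z)=\frac12\log\frac{1-(r-\delta)z}{1-(r+\delta)z},\qquad\text{so that}\qquad\partial_ra_r(z)=\frac{\delta z^2}{(1-(r+\delta)z)(1-(r-\delta)z)} .$$
Both functions vanish at zero and are at most $C\delta$ in modulus on the closed unit disc. Moreover,
$$G_0A_{r\pm\delta}\Theta_r=e^{\pm a_r(L)}.$$

For a power series $\phi$, write $\tilde\phi=S_0^{-1/2}\phi(L)S_0^{1/2}$. These matrices commute. If $\phi(0)=0$, then
$$\operatorname{tr}\tilde\phi=0,\qquad\|\tilde\phi\|\le\|S_0^{-1/2}\|_{sp}\,\|\phi(L)\|_{sp}\,\|S_0^{1/2}\|\le C\sqrt T\sup_{|z|\le1}|\phi| . \tag{17}$$

Multiply both observed vectors by $S_0^{-1/2}G_0$, which does not depend on $r$, and stack them. The result is
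$$Y=e^{s\mathsf A}\eta,\qquad \eta\sim\mathcal N(0,I_{2T}),\qquad \mathsf A=\operatorname{diag}(\tilde a_r,-\tilde a_r).$$
Put $\mathsf B=\partial_r\mathsf A$ and $\eta_s=e^{-s\mathsf A}Y$. Since $\det e^{\mathsf A}=1$, the density given $s$ is $p_s=(2\pi)^{-T}e^{-\|\eta_s\|^2/2}$. Its score is $s\,\eta_s'\mathsf B\eta_s$.

Condition on the true sign $s$. Then $\eta_s=\eta$ and $\eta_{-s}=(I+\mathsf D)\eta$, where $\mathsf D=e^{2s\mathsf A}-I$. Let $\gamma=\delta\sqrt T$. By (17), the matrices $\mathsf B$, $\mathsf D$ and $\mathsf B(I+\mathsf D)$ have trace zero and Frobenius norm at most $C\gamma$.

Put $q=\eta'\mathsf B\eta$, $q^*=\eta_{-s}'\mathsf B\eta_{-s}$ and $\Lambda=\log(p_s/p_{-s})$. Then
$$\Lambda=\eta'\mathsf D\eta+\tfrac12\|\mathsf D\eta\|^2,\qquad q^*-q=(\mathsf B'\eta)'\mathsf D\eta+(\mathsf D\eta)'\mathsf B(I+\mathsf D)\eta .$$
By (F1),
$$\|q\|_{L^4}\le C\gamma,\qquad\|\Lambda\|_{L^4}\le C(\gamma+\gamma^2),\qquad\|q^*-q\|_{L^2}\le C\gamma^2 .$$

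The score of the mixture is the conditional expectation of $sq$ given $Y$. So the information is at most $C\gamma^2$. The same score can also be written as
$$s\,\frac{p_sq-p_{-s}q^*}{p_s+p_{-s}}=s\Big\{q\tanh\frac\Lambda2-\frac{p_{-s}}{p_s+p_{-s}}(q^*-q)\Big\}.$$
Its modulus is at most $|q\Lambda|/2+|q^*-q|$. For $\gamma\le1$ this has $L^2$ norm at most $C\gamma^2$, so the information is then at most $C\gamma^4$. ∎
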